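# The annealed MALA is optimal among coordinate-free gradient samplers

Claude

*Autonomous unpublished manuscript*

### An exact efficiency bound for informed proposal distributions

**Abstract** We determine the best use that a high-dimensional Metropolis–Hastings sampler can make of the current gradient. We allow every proposal distribution that is symmetric about the gradient direction, of any shape and range, and tuned with full knowledge of the target. For a class of smooth, strongly log-concave targets with dependent components, we find the largest expected squared jumping distance, with its exact constant. The annealed MALA of Boisvert-Beaudry and Bédard (2022) attains it. The optimal interpolation parameter has a closed form, and the gain over the usual MALA persists as the dimension $d$ grows. The same sampler minimizes Monte Carlo variances on the time scale $d^{1/3}$, and it is minimax among all first-order proposals when the orientation of the target is unknown. We also obtain the exact bound for samplers that search along $N$ random directions before moving.

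**Keywords** Efficiency bound · Informed proposal distribution · Metropolis-adjusted Langevin algorithm · Optimal scaling · Reversibility

**Mathematics Subject Classification** 60J22 · 65C05

## 1 Introduction

A Metropolis–Hastings (MH) sampler explores a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by drawing a candidate, then accepting or rejecting it so that the resulting kernel $P$ is reversible with respect to $\pi$. The best acceptance rule is known (Peskun, 1973; Tierney, 1998). The best proposal depends on what the sampler may use about $\pi$. Proposals are commonly compared through the expected squared jumping distance
$$
\mathrm{ESJD}(P)=\mathbb E|Y-X|^2,\qquad X\sim\pi,\quad Y\sim P(X,\cdot).
$$

On product targets, this quantity is of order 1 for the random walk sampler (Roberts et al., 1997). It is of order $d^{2/3}$ for the Metropolis-adjusted Langevin algorithm (MALA), which uses the gradient at the current state (Roberts and Rosenthal, 1998). Breyer et al. (2004) and Pillai et al. (2012) extend the analysis of MALA to certain dependent targets.

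Starting from the balance conditions of Zanella (2020), Boisvert-Beaudry and Bédard (2022) introduce the annealed MALA, whose candidate is
$$
y=x-\frac{\gamma\sigma^2}{2}\nabla V(x)+\sigma Z,\qquad Z\sim\mathcal N(0,I_d).\tag{1}
$$
They observe that $\gamma>1$ improves on MALA ($\gamma=1$), and they expect the improvement to vanish as $d\to\infty$. They tune $\gamma$ by an empirical rule and suggest letting it depend on the state. Their underlying aim is a proposal that needs as little correction as possible.

Earlier work addresses this aim within prescribed families. Vogrinc et al. (2023) optimize over first-order locally-balanced proposals, which include the Barker proposal of Livingstone and Zanella (2022), for product targets whose axes are known to the sampler. Titsias et al. (2025) reach proposals of the form (1) by requiring exactness on a normal target, and study their tuning near that target. Better exponents are available from higher derivatives (Durmus et al., 2017) or further gradient evaluations (Dobson et al., 2026). These results do not say how much the current gradient alone can achieve.

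We answer this question for samplers that have no preferred coordinate axes. The framework and the main tool are in §2. In §3 we show that (1) is asymptotically optimal among all such samplers when
$$
\gamma=1+\frac{\sigma^2}{4}\,\frac{\mathbb E\operatorname{tr}\{(\nabla^2V)^2\}}{\mathbb E\operatorname{tr}\nabla^2V}\tag{2}
$$
and $\sigma$ is tuned to accept 57.4% of candidates. The usual MALA falls short by a factor that stays away from 1. Examples follow in §4, and the proofs are in the appendices.

## 2 Comparing informed proposal kernels

Write $g=\nabla V$, $H=\nabla^2V$ and $T=\nabla^3V$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ the operator norm. Unless stated otherwise, $X\sim\pi$ and $Z\sim\mathcal N(0,I_d)$ are independent, with joint law $\nu$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

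### 2.1 Target distributions

Let
$$
m_r=d^{-1}\,\mathbb E\operatorname{tr}\{H(X)^r\},\qquad m_T=d^{-1}\,\mathbb E|T(X)|^2 .
$$
We consider a sequence of targets satisfying the following conditions, with bounds and a constant $\kappa\in(0,1]$ that do not depend on $d$.

**(C1)** $V(x)=\sum_{j=1}^n\phi_j(A_jx)$, where the $A_j$ are $k\times d$ matrices, and $k$, $n/d$ and $\|\sum_jA_j^\top A_j\|$ are bounded. The $\phi_j$ are smooth and, for each $r\ge2$, their derivatives of order $r$ are uniformly bounded.

**(C2)** $H(x)\succeq\kappa I$ for all $x$.

**(C3)** $m_2-m_1^2\ge\kappa$.

Condition (C1) accommodates product targets, Markov random fields of bounded degree, and regression posteriors with dense designs. No exchangeability is required. Since $d(m_2-m_1^2)=\mathbb E|H-m_1I|^2$, condition (C3) keeps the target away from the isotropic normal distributions, for which (1) can produce independent draws. All three conditions are invariant under rigid motions. A fixed preconditioner is handled by a linear change of variables.

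For $\lambda\in\mathbb R$, define
$$
K_\lambda^2=\frac{5m_T+3(m_3-2\lambda m_2+\lambda^2m_1)}{48}.\tag{3}
$$
This is minimized at $\lambda_*=m_2/m_1$, and we write $K_*=K_{\lambda_*}$. The expression in parentheses is $d^{-1}\mathbb E\operatorname{tr}\{H(H-\lambda I)^2\}\ge\kappa^2$. Hence $K_*$ stays away from 0.

### 2.2 Competing samplers

**Axial samplers** A proposal kernel is *axial* if, at each state $x$, the law of the increment $y-x$ is invariant under the orthogonal maps that fix $g(x)$. An *axial sampler* is a $\pi$-reversible kernel obtained from an axial proposal and any acceptance function.

Every proposal that is computed from $V(x)$ and $g(x)$, and commutes with rigid changes of coordinates, is axial. The definition allows more, since the displacement along the gradient and the length of the orthogonal displacement may have any joint law, depending arbitrarily on $x$ and $\pi$. It covers truncated drifts, heavy-tailed spherical noise, random step sizes, state-dependent $\sigma(x)$ and $\gamma(x)$, and proposals without a density.

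Some samplers inspect the target before deciding where to move. We treat them as follows.

**Samplers using $N$ directions** A $\pi$-reversible kernel *uses $N$ directions* if its stationary transition $(X,Y)$ can be constructed together with a random vector $\zeta$ such that $Y=X-ag(X)+b\zeta$ for some random $a\in\mathbb R$ and $b\ge0$, and
$$
\mathbb P(Y\ne X,\ \zeta\in B\mid X=x)\le N(x)\,\mathbb P(Z\in B)\tag{4}
$$
for all Borel sets $B$, where $\mathbb EN(X)\le N$.

Condition (4) holds when $\zeta$ is selected from $N$ vectors that are each standard normal given $X$, whatever their dependence. It also holds when independent vectors are drawn up to a stopping time of mean at most $N$. The coefficients $a$ and $b$ may depend on everything. Multiple-try and delayed-rejection schemes with Langevin candidates drawn from the current state are thus covered. Axial samplers use one direction, as does autoMALA (Biron-Lattes et al., 2024) without preconditioning.

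### 2.3 A constraint on reversible moves

Define
$$
S_\lambda(x,z)=\frac1{12}T(x)[z,z,z]-\frac14\{H(x)g(x)-\lambda g(x)\}\cdot z,
\qquad W_\lambda=\frac{S_\lambda}{K_\lambda\sqrt d},
$$
and let $W=W_{\lambda_*}$. A sequence is *negligible* if it is $O(d^{-p})$ for every $p$.

**Proposition 1** *Assume (C1)–(C3) and fix a finite $\Lambda\ge\sup_d\lambda_*$. There are Borel sets $G\subset\mathbb R^d$ and $\Omega\subset G\times\mathbb R^d$ with the following properties.*

*(i) Both $\pi(G^c)$ and $\sup_{x\in G}\mathbb P((x,Z)\notin\Omega)$ are negligible.*

*(ii) Uniformly in $x\in G$ and $|\lambda|\le\Lambda$, the variable $W_\lambda(x,Z)$ has mean 0 and variance $1+o(1)$, and converges to $\mathcal N(0,1)$ in total variation.*

*(iii) Suppose that $(x,z),(y,z')\in\Omega$, that $|y-x|^2\ge d^{13/20}$, and that*
$$
y=x-ag(x)+bz,\qquad x=y-a'g(y)+b'z'
$$
*for some $a,a'\in\mathbb R$ and $b,b'\ge0$. Then, uniformly over these choices, $b\to0$, $a=O(b^2)$, $b^2d/|y-x|^2\to1$, and*
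$$
W(x,z)+W(y,z')=s+o(1+s),\qquad s=K_*|y-x|^3/d.\tag{5}
$$

*Proof* See §A.3.

By (5), the length of a reversible move is determined by two scalar statistics, one of the forward noise and one of the backward noise. The drift coefficients do not appear. This is due to the choice $\lambda=\lambda_*$, which makes the linear part of $S_\lambda$ orthogonal to $g$ in $L^2(\pi)$. The idea is that of orthogonalizing a test against a nuisance parameter (Neyman, 1959). Here the nuisance parameter is the displacement along the gradient.

## 3 Optimality of the annealed MALA

Conditions (C1)–(C3) are assumed throughout. The function $2s^{2/3}\Phi(-s/2)$ attains its maximum $c_*\approx0.621$ at $s_*\approx1.124$, where $2\Phi(-s_*/2)\approx0.574$. Set
$$
\mathcal E_*=c_*\,(d/K_*)^{2/3}.
$$

### 3.1 Tuning the two parameters

**Theorem 2** *In (1), let $\sigma^2=\ell^2d^{-1/3}$ and $\gamma=1+\lambda\sigma^2/4$, where $\ell$ stays in a compact subset of $(0,\infty)$ and $\lambda$ is bounded. Then the expected acceptance rate is $2\Phi(-K_\lambda\ell^3/2)+o(1)$, and*
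$$
\mathrm{ESJD}=d^{2/3}\{2\ell^2\Phi(-K_\lambda\ell^3/2)+o(1)\}.
$$
*In particular, the sampler $P_*$ with $\lambda=\lambda_*$ and $\ell^3=s_*/K_*$ satisfies $\mathrm{ESJD}(P_*)=(1+o(1))\mathcal E_*$.*

*Proof* See §B.1.

For a product target and $\lambda=0$, (3) is the constant of Roberts and Rosenthal (1998). The efficiency of $P_*$ relative to MALA with its best $\ell$ is, up to $o(1)$,
$$
\left(\frac{K_0}{K_*}\right)^{2/3}=\left\{1-\frac{3m_2^2}{m_1(5m_T+3m_3)}\right\}^{-1/3}.\tag{6}
$$
This ratio stays away from 1 although $\gamma\to1$. It can be arbitrarily large, as normal targets with nearly equal variances show.

Tuning $\gamma$ requires no second derivatives. With a single candidate $y$ drawn from a stationary state $x$ as in Theorem 2,
$$
\frac{|g(y)-g(x)|^2}{\{g(y)-g(x)\}\cdot(y-x)}=\lambda_*+o_{\mathbb P}(1).\tag{7}
$$
The left side is the curvature estimate of Barzilai and Borwein (1988). Both gradients are already needed for the acceptance ratio.

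### 3.2 The efficiency bound

We can now state the main result.

**Theorem 3** *As $d\to\infty$,*
$$
\sup\{\mathrm{ESJD}(P):P\text{ is an axial sampler}\}=(1+o(1))\,\mathcal E_* .
$$
*The annealed MALA $P_*$ therefore attains the supremum asymptotically.*

*Proof* See §B.2.

The bound holds for each sequence of targets separately, and the competitors may be designed for that sequence. Non-normal spherical noise, occasional long jumps and state-dependent parameters thus bring no first-order improvement over the constant choice (2).

Proposals that act coordinate by coordinate need not be axial, and they can profit from knowing the axes of a product target. Without such knowledge, they obey the same bound. Call a *first-order rule* any kernel that draws the increment $y-x$ given $(V(x),g(x))$. For an orthogonal matrix $O$, let $\pi^O$ be the law of $OX$.

**Corollary 4** *Fix a first-order rule, which may depend on $\pi$, and let $\mathcal E(O)$ be the ESJD of the corresponding MH sampler for $\pi^O$. Uniformly over rules, the Haar average of $\mathcal E(O)$ is at most $(1+o(1))\mathcal E_*$. The annealed MALA achieves $(1+o(1))\mathcal E_*$ for every $O$, and is therefore asymptotically minimax.*

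*Proof* See §B.2.

### 3.3 Monte Carlo variance

The ESJD describes a single transition. To compare longer runs, take a centred function $f:\mathbb R^d\to\mathbb R^d$ and $0<\rho<1$, and define, for the stationary chain,
$$
\mathrm{Var}_\rho(f,P)=\mathbb E|f(X_0)|^2+2\sum_{t\ge1}\rho^t\,\mathbb E[f(X_0)\cdot f(X_t)].
$$
This is the total variance of $\sum_tf(X_t)$ over a run of independent geometric length, divided by the mean length $(1-\rho)^{-1}$.

**Theorem 5** *Fix $\beta>0$ and let $\rho=1-\beta d^{-1/3}$. Uniformly over axial samplers $P$ and centred 1-Lipschitz functions $f$,*
$$
\mathrm{Var}_\rho(f,P)\ge\mathrm{Var}_\rho(f,P_*)-o(d^{4/3}).
$$
*If $\mathbb E|f(X)|^2$ is of order $d$, as it is for $f(x)=x-\mathbb EX$, then $\mathrm{Var}_\rho(f,P_*)$ is of order $d^{4/3}$.*

*Proof* See §B.3.

One tuning is thus optimal for all these functions and all values of $\beta$.

### 3.4 Searching before moving

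Let $w_u=\Phi^{-1}(1-u)$ and, for $N\ge1$,
$$
c_N=\sup_{0<q\le1/N}\ N\int_0^q(w_u+w_{q-u})^{2/3}\,du .
$$

**Theorem 6** *For fixed $N\ge1$,*
$$
\sup\{\mathrm{ESJD}(P):P\text{ uses }N\text{ directions}\}=(c_N+o(1))\,(d/K_*)^{2/3}.
$$
*We have $c_N\le1.15\,Nc_*$, and $c_N\sim2(\log N)^{1/3}$ as $N\to\infty$. If $N$ grows at most polynomially in $d$, the supremum is $O(d^{2/3}\log d)$.*

*Proof* See §B.4.

The case $N=1$ limits what can be gained by adapting the step size and drift to the realized noise. The gain over $P_*$ is at most 15%, however many evaluations of the target are spent. For random walk candidates, Bédard et al. (2012) study the scaling of multiple-try schemes, and Pozza and Zanella (2024) prove that the improvement in spectral gap is at most polylogarithmic. The latter anticipate a similar limitation for Langevin candidates. Theorem 6 gives an exact limitation for the ESJD.

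## 4 Two examples

### 4.1 A normal target

Boisvert-Beaudry and Bédard (2022, §3.3) simulate a normal target whose variances are uniform on $(0.5,2)$. In the limit, $m_1\approx0.924$, $m_2=1$, $m_3=1.25$ and $m_T=0$. Theorem 2 gives $\gamma\approx1+1.335\,d^{-1/3}$. We compare this with the optima in their Table 1, which were found on a grid of mesh 0.05.

| $d$ | 50 | 100 | 300 | 500 | 700 | 1000 |
|---|---|---|---|---|---|---|
| $\gamma$ from Theorem 2 | 1.36 | 1.29 | 1.20 | 1.17 | 1.15 | 1.13 |
| Reported optimum | 1.35 | 1.30 | 1.20 | 1.15 | 1.15 | 1.15 |

Their reported improvement over MALA rises from 40% at $d=50$ to 72% at $d=1000$. The limit given by (6) is about 95%.

### 4.2 Bayesian logistic regression

Consider logistic regression with a fixed isotropic normal prior, centred at 0, and independent covariate vectors $a_i\sim\mathcal N(0,I_d/d)$ whose number is of order $d$. With probability tending to one, the design matrix has bounded operator norm, which gives (C1) and (C2).

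For (C3), write $H(x)=\sum_iD_i(x)a_ia_i^\top+cI$, where the $D_i$ are the logistic weights. Then
$$
|H-d^{-1}(\operatorname{tr}H)I|^2=D^\top\Gamma D,\qquad \Gamma_{ij}=(a_i\cdot a_j)^2-|a_i|^2|a_j|^2/d .
$$
By El Karoui (2010, Theorem 2.1), the matrix with entries $(a_i\cdot a_j)^2-1/d$ differs from $I$ by $o_{\mathbb P}(1)$ in operator norm. So does $\Gamma$, since $\max_i||a_i|^2-1|\to0$ in probability. Strong convexity gives $\mathbb E\sum_i(a_i\cdot X)^2=O(d)$. On average, a positive fraction of the weights are therefore bounded below, and (C3) follows. The results of §3 thus apply to these posteriors, whatever the responses.

## 5 Discussion

The annealed MALA was designed as a correction for finite dimensions. Under (C1)–(C3), its two parameters also exhaust what a coordinate-free MH proposal can gain from the current gradient in high dimension. The resulting guideline is to estimate $\lambda_*$ by (7), set $\gamma=1+\lambda_*\sigma^2/4$, and accept 57.4% of candidates.

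Our results concern reversible chains in stationarity. They do not cover burn-in, non-reversible samplers, or moves built from gradients at several points. Theorem 5 keeps $\beta$ fixed, so it does not assert optimality for the asymptotic variance $\rho=1$. Strong convexity provides concentration and excludes long reflections through the centre of the target. It remains open how far that assumption can be weakened.

## A Appendix: Proofs of Section 2

Constants $c,C>0$ do not depend on $d$. Let $A$ be the matrix obtained by stacking the $A_j$. By (C1) and (C2), $cI\preceq A^\top A\preceq CI$. The tensor $\nabla^rV(x)$ is the image under $(A^\top)^{\otimes r}$ of the block-diagonal tensor with blocks $\nabla^r\phi_j(A_jx)$. In particular, $\|H\|\le C$ and $|T|^2\le Cd$.

Translate the target so that $\mathbb EX=0$. Then $\mathbb E|X|^2\le d/\kappa$. Since $\mathbb Eg=0$, subtracting $\phi_j(0)+u\cdot\mathbb E\nabla\phi_j(A_jX)$ from each $\phi_j(u)$ changes $V$ only by a constant. We may therefore assume that $\phi_j(0)=0$ and $|\nabla\phi_j(0)|\le C$.

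### A.1 Integration by parts and concentration

Let $L=\Delta-g\cdot\nabla$ act componentwise. For smooth $F$ with derivatives of polynomial growth, integration by parts gives $\mathbb ELF=0$ and
$$
\mathbb E|\nabla F|^2=-\mathbb E[F\cdot LF],\qquad
\mathbb E|LF|^2=\mathbb E|\nabla^2F|^2+\sum_i\mathbb E[\nabla F_i^\top H\nabla F_i].\tag{A.1}
$$
The Cauchy–Schwarz inequality then yields
$$
(\mathbb E|\nabla F|^2)^2\le C\,\mathbb E|F|^2\,\big(\mathbb E|\nabla^2F|^2+\mathbb E|\nabla F|^2\big).\tag{A.2}
$$
The same argument proves (A.2) for $F(X,Z)$, with all derivatives taken in $x$ or all taken in $z$. We also have $\mathbb E[X\cdot g]=d$ and $\mathbb E|g|^2=dm_1$.

The decomposition
$$
S_\lambda=\tfrac1{12}\{T[z,z,z]-3\nabla\Delta V\cdot z\}+\tfrac14(Lg+\lambda g)\cdot z
$$
separates Hermite polynomials of degrees three and one. Together with (A.1), it gives
$$
v_\lambda(x):=\mathbb ES_\lambda(x,Z)^2=\tfrac1{24}|T|^2+\tfrac1{16}|Lg+\lambda g|^2,\qquad \mathbb Ev_\lambda(X)=dK_\lambda^2.\tag{A.3}
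$$

Put $\xi_j=(A_jx,A_jg(x),A_jz)$. A *regular vector* has the form $B(f_1(\xi_1),\dots,f_n(\xi_n))$, where:

- $B$ is a deterministic linear map of bounded norm into a Euclidean space;
- the $f_j$ are smooth, take values in a space of bounded dimension, and may depend on a parameter $t$ in a fixed cube;
- the $f_j$ and their derivatives of each order in $(\xi_j,t)$ are bounded by polynomials that do not depend on $j$ or $d$.

A *regular statistic* is a sum of boundedly many inner products of regular vectors. Both classes are closed under addition and under differentiation in $t$.

The vectors $x$, $z$ and $g(x)$ are regular because $(A^\top A)^{-1}A^\top$ is bounded. If $y=x-ag(x)+bz$ with $(a,b)$ bounded, then $A_jy$ is linear in $\xi_j$. Hence each $\nabla^rV(y)$, $r\ge1$, is a regular vector, and $V(y)$ and $\Delta V(y)$ are regular statistics. The vectors $Hg=\sum_jA_j^\top\nabla^2\phi_j(A_jx)A_jg$ and $\nabla\Delta V$ are also regular.

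**Lemma A.1** *If $F_t$ is a regular statistic, then $\mathbb EF_t=O(d)$ uniformly in $t$, and $\nu(\sup_t|F_t-\mathbb EF_t|>d^{3/5})$ is negligible.*

*Proof.* As $\nu$ is strongly log-concave, we have $\|F-\mathbb EF\|_{L^p}\le C_p\|\nabla F\|_{L^p}$ for every $p\ge2$ (Aida and Stroock, 1994). The map $(x,z)\mapsto(\xi_j)_j$ is $C$-Lipschitz and each $\xi_j$ is centred. Thus every moment of $\xi_j$ is bounded, and every moment of $\Xi=1+\max_j|\xi_j|$ is $d^{o(1)}$.

A regular vector has mean squared norm $O(d)$, which proves the first claim. Its norm is at most $C\sqrt d\,\Xi^C$, and its Jacobian in $(x,z)$ has operator norm at most $C\Xi^C$. Therefore $|\nabla F_t|\le C\sqrt d\,\Xi^C$, and $\|F_t-\mathbb EF_t\|_{L^p}=O(d^{11/20})$ for every $p$.

The same bound holds for the derivatives in $t$. For large $p$, Morrey's inequality on the parameter cube extends it to $\sup_t|F_t-\mathbb EF_t|$. Markov's inequality completes the proof. □

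### A.2 An antisymmetric statistic

Let $U=|g|^2-2\lambda V$ and
$$
R_h(x,y)=V(x)-V(y)+\tfrac12\{g(x)+g(y)\}\cdot(y-x)-\tfrac h4\{U(y)-U(x)\}.
$$
Then $R_h(y,x)=-R_h(x,y)$. Expanding the normal densities shows that the log acceptance ratio of (1) is
$$
r=\gamma R_{\gamma\sigma^2/2}(x,y)\qquad\text{whenever}\quad\gamma-1=\lambda\gamma^2\sigma^2/4.\tag{A.4}
$$
To allow for other drifts, consider the regular statistic
$$
\mathcal R(b,\theta,\tau)=R_{\tau b^2/2}\big(x,\ x-\tfrac12\theta b^2g(x)+bz\big),
$$
where $|b|\le1$, $\theta,\tau\in[0,2]$ and $|\lambda|\le\Lambda$.

Let $\Omega_0$ be the set of $(x,z)$ at which the following statistics lie within $d^{3/5}$ of their means, for all values of their parameters:

- $v_\lambda$, as well as $\mathcal R$ and its first seven derivatives in $b$;
- $\Delta V(y)$, $|H(y)|^2$ and all inner products among $x,z,g(x),g(y)$, where $y=x-ag(x)+bz$ and $|a|,|b|\le3/\kappa$.

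By Lemma A.1, $\nu(\Omega_0^c)$ is negligible.

**Lemma A.2** *On $\Omega_0$ we have $S_\lambda=O(d^{3/5})$ and, for $0<b\le1$ and $\tau=1+O(b^2)$,*
$$
\begin{aligned}
\mathcal R(b,\theta,\tau)={}&b^3S_\lambda-\tfrac12b^6dK_\lambda^2-\tfrac18b^4d\,(\theta-1-\lambda b^2/4)(\lambda m_1-m_2)\\
&+O\big(b^4d^{3/5}+b^6d\,(b+|\theta-1|)\big).
\end{aligned}\tag{A.5}
$$

*Proof.* With $\delta=y-x$, the terms of $R_h$ that do not involve $h$ have the expansion $\frac1{12}T[\delta^{\otimes3}]+\frac1{24}\nabla^4V[\delta^{\otimes4}]+\cdots$. On $\Omega_0$, Taylor's theorem in $b$ therefore gives $\mathcal R=\sum_{i=3}^6b^iC_i(\theta,\tau)+O(b^7d)$, with
$$
\begin{aligned}
C_3&=\tfrac1{12}T[z^{\otimes3}]-\tfrac\tau8\nabla U\cdot z,\\
C_4&=-\tfrac\theta8T[g,z,z]+\tfrac1{24}\nabla^4V[z^{\otimes4}]+\tfrac{\tau\theta}{16}\nabla U\cdot g-\tfrac\tau{16}\nabla^2U[z,z].
\end{aligned}
$$
Each $C_i$ is within $d^{3/5}$ of its mean. Since $\mathcal R$ is invariant under $(b,z)\mapsto(-b,-z)$, we have $\mathbb EC_3=\mathbb EC_5=0$. The coefficient $C_3$ is affine in $\tau$ and equals $S_\lambda$ at $\tau=1$. Thus $S_\lambda=O(d^{3/5})$ and $C_3=S_\lambda+O(b^2d^{3/5})$.

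Averaging $C_4$ over $Z$ and using $\mathbb EL\Delta V=\mathbb ELU=0$, we find
$$
\mathbb EC_4=\frac{1-\theta}8\,\mathbb E\Big[g\cdot\Big(\nabla\Delta V-\frac\tau2\nabla U\Big)\Big]
=\frac{(1-\theta)d}8\{\lambda m_1-m_2+O(|\tau-1|)\}.\tag{A.6}
$$
The last step uses $\nabla\Delta V-\frac12\nabla U=Lg+\lambda g$. Also, $\mathbb EC_6(\theta,\tau)=\mathbb EC_6(1,1)+O(d|\theta-1|+d|\tau-1|)$, because the derivatives of $C_6$ in the parameters are regular.

We identify $\mathbb EC_6(1,1)$ through the relation between the mean and variance of a log acceptance ratio, as in Beskos et al. (2013) and Vogrinc and Kendall (2021). Fix $d$ and let $b\to0$. Use (1) with $\sigma=b$ and
$$
\gamma=2/(1+\sqrt{1-\lambda b^2})=1+\lambda b^2/4+O(b^4),
$$
so that $r=\gamma\mathcal R(b,\gamma,\gamma)$ by (A.4).

Let $\psi$ be continuous, odd, compactly supported and equal to the identity near 0. Exchanging the state and the candidate gives $\mathbb E[\psi(r)(1+e^r)]=0$. Hence $|2\mathbb Er+\mathbb Er^2|\le C\,\mathbb E|r|^3=O(b^9)$. By (A.3) and (A.6), comparison of the coefficients of $b^6$ yields
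$$
\mathbb EC_6(1,1)=-\tfrac12dK_\lambda^2+\tfrac1{32}\lambda d(\lambda m_1-m_2).
$$
Substitution gives (A.5). □

The third term of (A.5) vanishes for every $\theta$ when $\lambda=\lambda_*$.

### A.3 Proof of Proposition 1

Let $G=\{x:\mathbb P((x,Z)\notin\Omega_0)\le\nu(\Omega_0^c)^{1/2}\}$ and $\Omega=\Omega_0\cap(G\times\mathbb R^d)$. Markov's inequality gives (i).

For large $d$, each $x\in G$ belongs to some pair in $\Omega_0$. Hence $|g(x)|^2=O(d)$ and $v_\lambda(x)=dK_\lambda^2+O(d^{3/5})$. By Chatterjee (2009, Theorem 2.2), a centred smooth function $S(Z)$ with variance $v$ and finite fourth moment is within
$$
2\sqrt5\,v^{-1}(\mathbb E|\nabla S|^4)^{1/4}(\mathbb E\|\nabla^2S\|^4)^{1/4}
$$
of $\mathcal N(0,v)$ in total variation. Here $|\nabla_zS_\lambda|^2\le C(|g|^2+\sum_j|A_jz|^4)$ and $\|\nabla_z^2S_\lambda\|\le C\max_j|A_jz|$. The bound is $O(\sqrt{(\log d)/d})$, which proves (ii).

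For (iii), put $\epsilon=d^{-2/5}$, $\delta=y-x$ and $h=|\delta|^2/(2d)$, so that $h\ge\frac12d^{-7/20}$. Write $g_x=g(x)$ and $g_y=g(y)$. Each estimate below also holds with the two states exchanged.

*Step 1: relations between the coefficients.* The definition of $\Omega_0$ gives
$$
2h=(m_1a^2+b^2)(1+O(\epsilon)).\tag{A.7}
$$
Since $|\delta|^2\le2|x|^2+2|y|^2\le(4/\kappa+o(1))d$, we have $|a|,b\le3/\kappa$. Moreover, $2x\cdot\delta+|\delta|^2=|y|^2-|x|^2=O(\epsilon d)$ and $x\cdot\delta=-ad+O(\epsilon d)$. Therefore
$$
a=h+O(\epsilon),\qquad b^2=2h-m_1h^2+O(\epsilon).\tag{A.8}
$$

*Step 2: the noise is small.* Keep the numbers $a,b$ fixed and set $\tilde Y=X-ag(X)+bZ$. The statistics $\Delta V(y)$ and $|H(y)|^2$ are close to their means under $\tilde Y$, because $(x,z)\in\Omega_0$. They are also close to their means under $\pi$, because $(y,z')\in\Omega_0$. Thus
$$
\mathbb E\Delta V(\tilde Y)=m_1d+O(\epsilon d),\qquad
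\mathbb E|H(\tilde Y)-m_1I|^2=(m_2-m_1^2)d+O(\epsilon d).\tag{A.9}
$$
Since $\mathbb E[Z\cdot g(\tilde Y)]=b\,\mathbb E\Delta V(\tilde Y)$, it follows that $z\cdot g_y=bm_1d+O(\epsilon d)$. We also have $g_x\cdot\delta=-hm_1d+O(\epsilon d)$ and, by symmetry, $g_y\cdot\delta=hm_1d+O(\epsilon d)$.

Take the inner product of $ag_x=bz-\delta$ with $g_y$. By (A.8),
$$
h\,g_x\cdot g_y=(h-m_1h^2)m_1d+O(\epsilon d),
$$
so $h|g_y-g_x|^2=2m_1^2h^2d+O(\epsilon d)$. Consequently,
$$
h|g_y-g_x-m_1\delta|^2=(2-4+2)m_1^2h^2d+O(\epsilon d)=O(\epsilon d).
$$
Let $F=g(\tilde Y)-g(X)-m_1(\tilde Y-X)$. As $(x,z)\in\Omega_0$, we deduce that $h\,\mathbb E|F|^2=O(\epsilon d)$.

On the other hand, $\nabla_zF=b\{H(\tilde Y)-m_1I\}$ and $\nabla_z^2F=b^2T(\tilde Y)$. By (C3), (A.9) and (A.2), we have $\mathbb E|F|^2\ge cb^2d$. Thus $hb^2=O(\epsilon)$. Since $b^2\le3h$, this gives $b^2=O(d^{-1/5})$. By (A.8), either $h=O(d^{-1/5})$ or $h=2/m_1+O(d^{-1/5})$.

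*Step 3: the second case is impossible.* Suppose that it occurs for infinitely many $d$. Adding the two relations between $x$ and $y$ gives $ag_x+a'g_y=bz+b'z'$, so $|g_x+g_y|^2=o(d)$. The function $F=g(X)+g(\tilde Y)$ therefore satisfies $\mathbb E|F|^2=o(d)$. Its first two derivatives in $x$ have squared norms $O(d)$, so (A.2) gives $\mathbb E|\nabla_xF|^2=o(d)$. With $J=aH-I$, we have
$$
a\nabla_xF=I-J(\tilde Y)J(X).
$$

Let $(\alpha_i,e_i)$ and $(\alpha_j',e_j')$ be orthonormal eigenpairs of $J(\tilde Y)$ and $J(X)$. Give mass $(e_i\cdot e_j')^2/d$ to the point $(\alpha_i,\alpha_j')$, and let $\omega$ be the expectation of this random probability measure. By (C2), $\omega$ is supported on $[-1+c,C]^2$. The preceding estimate, (A.9) and (C3) give
$$
\int(1-\alpha\alpha')^2d\omega\to0,\qquad\int(\alpha+\alpha')\,d\omega\to2,\qquad
\mathrm{Var}_\omega(\alpha')=a^2(m_2-m_1^2)\ge c .
$$
Under any weak limit of $\omega$, we have $\alpha\alpha'=1$. Both coordinates exceed $-1$, so both are positive. Then $\alpha+\alpha'\ge2$, with equality only at $(1,1)$. The limit is thus a point mass, which contradicts the variance bound.

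*Step 4: the constraint.* We now have $\frac12d^{-7/20}\le h=O(d^{-1/5})$. By (A.7) and (A.8),
$$
\tau:=2h/b^2=1+O(b^2),\qquad\theta:=2a/b^2=1+O(d^{-1/20}).
$$
This proves the claims about $a$ and $b$. It also gives $b^4d^{3/5}=o(b^6d)$ and $b^3K_*\sqrt d=s(1+O(h))$. Lemma A.2 with $\lambda=\lambda_*$ yields
$$
\frac{R_h(x,y)}s=(1+O(h))\,W(x,z)-\frac s2(1+o(1)).
$$
Here $h|W(x,z)|=O(d^{-1/10})$. Add the corresponding identity for $(y,z')$. The left sides cancel, and (5) follows. □

## B Appendix: Proofs of Section 3

### B.1 Scaling of the annealed MALA

*Proof of Theorem 2.* Identity (A.4) holds with $\lambda/\gamma^2=\lambda+O(\sigma^2)$ in place of $\lambda$. Take $\Lambda$ large enough and apply Lemma A.2 with $b=\sigma$ and $\theta=\tau=\gamma$. Uniformly on $\Omega$,
$$
r=sW_\lambda-s^2/2+o(1),\qquad s=K_\lambda\ell^3.\tag{B.1}
$$
For a standard normal variable $\xi$, we have $\mathbb E[1\wedge e^{s\xi-s^2/2}]=2\Phi(-s/2)$. By Proposition 1, the acceptance probability from $x$ is therefore $2\Phi(-s/2)+o(1)$, uniformly in $x\in G$. The squared length of the proposed increment, divided by $\sigma^2d$, tends to 1 in $L^1$. The theorem follows. □

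The numerator and denominator of (7) are regular statistics. By Taylor's theorem and Lemma A.1, they equal $\sigma^2d\{m_2+o_{\mathbb P}(1)\}$ and $\sigma^2d\{m_1+o_{\mathbb P}(1)\}$. This proves (7).

### B.2 The efficiency bound

Consider first any sampler that uses $N$ directions, with $N$ at most polynomial in $d$. Let $M(x,y;\cdot)$ be the conditional law of $\zeta$ given $(X,Y)=(x,y)$. Given $(X,Y,\zeta)$, draw $\zeta'$ from $M(Y,X;\cdot)$. By reversibility, the pairs $(X,\zeta)$ and $(Y,\zeta')$ are exchangeable. Define the symmetric event
$$
\mathcal G=\{(X,\zeta)\in\Omega,\ (Y,\zeta')\in\Omega,\ |Y-X|^2\ge d^{13/20}\}.
$$
By (4) and Proposition 1(i), the probability of a move with either pair outside $\Omega$ is negligible. Also $\mathbb E|Y-X|^4=O(d^2)$, since both states have law $\pi$. As $13/20<2/3$, we get $\mathbb E[|Y-X|^2\mathbf 1_{\mathcal G^c}]=o(d^{2/3})$. With $s=K_*|Y-X|^3/d$, this means that
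$$
\mathrm{ESJD}(P)=(d/K_*)^{2/3}\{\mathbb E[s^{2/3}\mathbf 1_{\mathcal G}]+o(1)\}.\tag{B.2}
$$
Write $W=W(X,\zeta)$ and $W'=W(Y,\zeta')$. On $\mathcal G$, Proposition 1(iii) gives
$$
W+W'=s+o(1+s).\tag{B.3}
$$
All error terms are uniform over samplers.

*Proof of Theorem 3.* An axial candidate can be generated in two stages. Given $X$, draw its component along $g(X)$ and the length $\varrho$ of its orthogonal component. Then draw an independent $\zeta\sim\mathcal N(0,I_d)$, and take $\varrho\zeta^\perp/|\zeta^\perp|$ as the orthogonal component, where $\zeta^\perp$ is the projection of $\zeta$ onto $g(X)^\perp$. The sampler thus uses one direction, with $b=\varrho/|\zeta^\perp|$.

Let $\tilde s=K_*\varrho^3/d$. On $\mathcal G$ we have $|\zeta^\perp|^2/d\to1$, so Proposition 1(iii) gives $s/\tilde s\to1$. By (B.3), at least one of $2W$ and $2W'$ is at least $s-o(1+s)$. By exchangeability, there is a deterministic sequence $\eta\to0$ such that
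$$
\mathbb E[s^{2/3}\mathbf 1_{\mathcal G}]\le2(1+\eta)\,\mathbb E\big[\tilde s^{2/3}\,\mathbf 1\{X\in G,\ 2W\ge(1-\eta)\tilde s-\eta\}\big].
$$
Since $\zeta$ is independent of $(X,\tilde s)$, the right side is at most
$$
2(1+\eta)\sup_{x\in G,\ t\ge0}t^{2/3}\,\mathbb P\big(2W(x,Z)\ge(1-\eta)t-\eta\big).
$$
For bounded $t$, the probability converges uniformly to $\Phi(-t/2)$ by Proposition 1(ii). For large $t$, it is $O(t^{-2})$ by Chebyshev's inequality. The displayed expression therefore tends to $c_*$. With (B.2), this proves the upper bound. Theorem 2 supplies the lower bound. □

*Proof of Corollary 4.* We use the averaging argument of the Hunt–Stein theorem. Let $\mu(\cdot\mid V,g)$ be the rule. Rotating the sampler for $\pi^O$ back by $O^\top$ gives a $\pi$-reversible kernel $P_O$ with ESJD equal to $\mathcal E(O)$. Its proposal $Q_O$ has increment $O^\top\delta$, where $\delta\sim\mu(\cdot\mid V(x),Og(x))$.

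Let $\bar P$ and $\bar Q$ be the Haar averages of $P_O$ and $Q_O$. If $O_1$ fixes $g(x)$, replacing $O$ by $OO_1$ preserves Haar measure and multiplies the increment by $O_1^\top$. Hence $\bar Q$ is axial. The kernel $\bar P$ is reversible and dominated by $\bar Q$ off the diagonal, so it is an axial sampler. As the ESJD is linear in the kernel, Theorem 3 gives the bound. The annealed MALA commutes with rotations, so its ESJD does not depend on $O$. □

### B.3 Monte Carlo variance

*Proof of Theorem 5.* Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\pi)$. Put $\beta_d=1-\rho$ and $\upsilon=\mathcal E_*/(2d)$, both of order $d^{-1/3}$, and define
$$
u=(\beta_d-\upsilon L)^{-1}f=\int_0^\infty e^{-\beta_dt}e^{t\upsilon L}f\,dt,\qquad F=\beta_du .
$$
Convexity of $V$ implies that $e^{tL}$ does not increase Lipschitz constants. Thus $F$ is 1-Lipschitz, and $LF=(\beta_d/\upsilon)(F-f)$ is centred and $C$-Lipschitz. Both $f$ and $LF$ have $L^4$ norms $O(\sqrt d)$.

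Since $\mathrm{Var}_\rho(f,P)=2\langle f,(I-\rho P)^{-1}f\rangle-\|f\|_2^2$, it is enough to compare $\langle f,(I-\rho P)^{-1}f\rangle$ with $\langle f,u\rangle$. We use the stationary diffusion $d\mathsf X_t=-g(\mathsf X_t)dt+\sqrt2\,dB_t$, whose generator is $L$. For $t\le1$,
$$
\mathsf X_t=\mathsf X_0-tg(\mathsf X_0)+\sqrt2B_t+O_{L^2}(t^{3/2}\sqrt d).\tag{B.4}
$$

*Lower bound for axial samplers.* Let $D_b(x,z)=|F(x+bz)-F(x)|$. The spectral theorem gives $\mathbb E|F(\mathsf X_t)-F(\mathsf X_0)|^2\le2t\,\mathbb E|\nabla F|^2$. Taking $t=b^2/2$ in (B.4), we obtain
$$
\mathbb ED_b\le b(\mathbb E|\nabla F|^2)^{1/2}+O(b^2\sqrt d).
$$
The function $D_b$ is $C$-Lipschitz in $(x,z)$ and $|z|$-Lipschitz in $b$. Concentration on a grid of mesh $1/d$ shows that $\sup_{0\le b\le1}|D_b-\mathbb ED_b|\le d^{1/10}$ outside a set of negligible $\nu$-measure.

In the construction of §B.2, $(X,\zeta)$ has law $\nu$. On $\mathcal G$, and outside that negligible set, Proposition 1(iii) gives
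$$
|F(Y)-F(X)|\le D_b(X,\zeta)+|ag(X)|\le|Y-X|\{(\mathbb E|\nabla F|^2/d)^{1/2}+o(1)\}.
$$
The remaining transitions contribute $o(d^{2/3})$ to $\mathbb E|F(Y)-F(X)|^2$. As $\mathbb E|\nabla F|^2\le d$, Theorem 3 implies that $\langle u,(I-P)u\rangle\le\upsilon\,\mathbb E|\nabla u|^2+o(d^{4/3})$. The operator $I-\rho P$ is positive and self-adjoint, so
$$
\langle f,(I-\rho P)^{-1}f\rangle\ge2\langle f,u\rangle-\langle u,(I-\rho P)u\rangle\ge\langle f,u\rangle-o(d^{4/3}).
$$

*Equality for $P_*$.* Let $h=\gamma\sigma^2/2$. Let $Y_x$ be the candidate from $x$, with acceptance probability $\alpha(x,Y_x)$ of mean $\bar\alpha(x)$. Then
$$
(P_*-I)F(x)=\bar\alpha(x)\{\mathbb EF(Y_x)-F(x)\}+\mathrm{Cov}\big(\alpha(x,Y_x),F(Y_x)\big).
$$
The covariance vector has norm at most $\sigma=o(h\sqrt d)$, by the Gaussian Poincaré inequality applied to each unit projection of $F(Y_x)$.

Next, $\sqrt{2h}-\sigma=O(h^{3/2})$. By (B.4) and the Lipschitz bounds on $F$ and $LF$, we have, in $L^2(\pi)$,
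$$
\mathbb EF(Y_x)=e^{hL}F(x)+O(h^{3/2}\sqrt d)=F(x)+hLF(x)+O(h^{3/2}\sqrt d).
$$
By §B.1, $h\bar\alpha(x)/\upsilon\to1$ uniformly on $G$. The $L^4$ bound on $LF$ controls the contribution of $G^c$. Hence $\|(P_*-I)F-\upsilon LF\|_2=o(\upsilon\sqrt d)$, and so $\|(I-\rho P_*)u-f\|_2=o(\sqrt d)$. Since $(I-\rho P_*)^{-1}$ has norm at most $1/\beta_d$,
$$
\langle f,(I-\rho P_*)^{-1}f\rangle=\langle f,u\rangle+o(d^{4/3}).
$$

Finally, $\|f\|_2^4/(\beta_d\|f\|_2^2+\upsilon d)\le\langle f,u\rangle\le\|f\|_2^2/\beta_d$. This gives the stated order. □

### B.4 Samplers using $N$ directions

*Proof of Theorem 6.* Let $\mathcal M_N$ be the set of symmetric measures on $\mathbb R^2$ with mass at most 1 and marginal density at most $N\varphi$. We first show that
$$
c_N=\sup_{\mu\in\mathcal M_N}\int(w+w')_+^{2/3}\,d\mu.\tag{B.5}
$$
Restrict $\mu$ to $\{w+w'>0\}$ and write its mass as $Nq$. Among couplings with given marginals, the antitone coupling minimizes the sum in convex order (Tchen, 1980). Passing to it keeps $w+w'\ge0$ and, by concavity, does not decrease the integral. The normalized marginal has density at most $\varphi/q$, so it is stochastically dominated by $w_u$ with $u$ uniform on $(0,q)$. The integral is therefore at most $N\int_0^q(w_u+w_{q-u})^{2/3}du$. Equality holds for $Nq$ times the law of $(w_u,w_{q-u})$, which proves (B.5).

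*Upper bound.* For any sequence of samplers, let $\mu_d$ be the law of $(W,W')$ restricted to $\mathcal G$. By (4) and Proposition 1(ii), these symmetric measures have bounded second moments, and all their weak limits belong to $\mathcal M_N$. The bound follows from (B.2), (B.3) and (B.5).

*Lower bound.* In (B.5), it suffices to consider measures of mass less than 1 with a continuous density $p$ that is compactly supported in $\{w+w'>0\}$. Indeed, a short Ornstein–Uhlenbeck evolution in both coordinates preserves $\mathcal M_N$, as does multiplication by a symmetric cutoff with values in $[0,1)$. Fix such a density and set
$$
\chi(x,z,s)=\mathbf 1_G(x)\,\frac{p\big(W(x,z),\,s-W(x,z)\big)}{\varphi(W(x,z))}.
$$

For $s>0$, take the candidate $y$ in (1) with $\sigma^3=s/(K_*\sqrt d)$ and $\gamma=1+\lambda_*\sigma^2/4$. Let $z'$ be the noise that proposes $x$ from $y$. The map $\Psi_s(x,z)=(y,z')$ is a volume-preserving involution, and it multiplies the density of $\nu$ by $e^r$.

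From $x$, select $(z,s)$ with density
$$
\min\{\chi(x,z,s),\ e^r\chi(y,z',s)\}\tag{B.6}
$$
relative to $\mathcal N(0,I_d)\otimes ds$, and move to $y$. With the remaining probability, stay at $x$. By Proposition 1(ii), the total mass of (B.6) is at most 1 for large $d$. The kernel is reversible because (B.6), multiplied by the density of $\nu$, is invariant under $\Psi_s$. It uses $N$ directions because $\int\chi\,ds\le N$.

For fixed $s$ and any $t>0$,
$$
\nu(\Psi_s\notin\Omega)\le\nu(r<-t)+e^t\nu(\Omega^c).
$$
As $r$ is tight by (B.1), both $(x,z)$ and $(y,z')$ lie in $\Omega$ with probability tending to one. Applying (B.1) in both directions gives $W(y,z')=s-W(x,z)+o_{\mathbb P}(1)$. Since $e^{sw-s^2/2}=\varphi(s-w)/\varphi(w)$ and $p$ is symmetric, the two entries of (B.6) differ by $o_{\mathbb P}(1)$. The function $\chi$ is bounded, and $|y-x|^2(K_*/d)^{2/3}\to s^{2/3}$ in $L^1$. Dominated convergence now gives
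$$
(K_*/d)^{2/3}\,\mathrm{ESJD}\to\iint s^{2/3}p(w,s-w)\,dw\,ds .
$$
Taking the supremum over $p$ proves the lower bound.

*Size of $c_N$.* Since $\int_0^qw_u\,du=\varphi(w_q)$, Jensen's inequality gives
$$
c_N\le N\sup_{0<q\le1/N}q^{1/3}\{2\varphi(w_q)\}^{2/3}.
$$
Over $0<q\le1$, this supremum is attained at $w_q\approx-0.307$ and is less than $0.712<1.15\,c_*$. For $N\ge2$ it is attained at $q=1/N$, and
$$
(2w_{1/N})^{2/3}\le c_N\le\{2N\varphi(w_{1/N})\}^{2/3}.
$$
Both sides are asymptotic to $2(\log N)^{1/3}$.

*Polynomially many directions.* For $x\in G$, $W(x,Z)$ is a centred cubic polynomial in $Z$ with bounded variance. Gaussian hypercontractivity and (4) give $\mathbb E[|W|^j\mathbf 1_{\mathcal G}]\le N(Cj^{3/2})^j$ for $j\ge2$. Taking $j=2+\log N$, we obtain $\mathbb E[|W|^{2/3}\mathbf 1_{\mathcal G}]=O(\log d)$. The last claim follows from (B.2) and (B.3). □
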